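\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,mathtools,enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}

\title{\textbf{Depth-Efficient Thermodynamic Inference\\ on a Single Ising Machine}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The couplings of an Ising machine are symmetric, so each layer of a network pushes back on the layer that feeds it. Current methods either weaken the couplings geometrically with depth or cut the network into shallow blocks that a host must read and re-pin. We show that neither is necessary. For every Boolean circuit of size $S$ and depth $L$, and every fixed temperature, we construct one static Ising model with $\mathrm{poly}(S)$ spins, couplings in $\{-1,0,1\}$, and degree $\mathrm{poly}(L,\log S)$. From any initial state, red-black Gibbs sampling mixes in $\mathrm{poly}(L,\log S)$ sweeps and displays the output with high probability. Each input bit is pinned in polynomially many copies, and the graph is not geometrically local. Consequently, bipartite machines of polynomial size and polynomial integer weights that mix in polylogarithmic time compute exactly nonuniform $\mathsf{NC}$. With unrestricted degree, polynomial couplings and logarithmic inverse temperature, a layered circuit needs only linearly many spins and $4L+1$ sweeps. The sparse machine stores each layer in an error-correcting code. In contrast, for an explicit network, layered machines that reliably store each neuron in its own population of spins need size exponential in the depth, unless coupling strength times sweep count is at least of the order of the width.
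\end{abstract}

\section{Introduction}

A feed-forward network can be evaluated quickly however wide it is, because all the neurons of a layer work at once. Thermodynamic hardware aims to perform the same inference at much lower power, by pinning the input of an Ising system and letting the other spins relax. A Gibbs sweep also updates many spins at once, so one would like the number of sweeps to be governed by the depth of the network rather than by its size.

The obstacle is backward coupling. A spin feels the layer after it as well as the layer before it, and a wrong activation can be held in place by everything that was computed from it. Moore \cite{moore} counters this with a \textit{temperature gradient}, which scales the couplings of layer $\ell$ by $\delta^{\ell-1}$. The range of couplings is then exponential in the depth. Moore et al.\ \cite{scaling} therefore cut their networks into two-layer blocks, each of which is sampled, averaged, rounded and pinned into the next. They reach $94.9\%$ accuracy on CIFAR-10 and give an approximate theory of the sweep cost of a block.

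In that design, depth comes from the readout circuits between the blocks. These operations are expensive: on the chip described in \cite{amico}, one readout costs as much energy as $10^2$ to $10^3$ sweeps, and pinning costs more. This leaves a basic question. Can relaxation alone carry out a deep computation at the speed its depth allows, under the sparsity and quantization constraints emphasized in \cite{scaling}? We prove that it can, up to polynomial factors in the depth and the logarithm of the size.

\subsection{Main Contributions}

Our main result, Theorem~\ref{thm:main}, compiles any circuit of size $S$ and depth $L$ into a single Ising Hamiltonian of polynomial size with ternary couplings and replicated inputs. At any prescribed temperature, both the degree and the mixing time are polynomial in $L$ and $\log S$. There is no annealing schedule, intermediate readout or special initial state. For circuits of polylogarithmic depth the machine is sparse and mixes in polylogarithmic time, which gives an exact description of what fast thermodynamic inference can compute (Corollary~\ref{cor:nc}).

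The first ingredient is a temperature gradient that moves (Section~\ref{sec:energy}). Each layer has a \textit{clock}, itself made of spins, that sets the strength of the layer's couplings. A wrong layer lowers its clock, and this switches off the next layer and its backward force. Activations fan out, but each clock drives only one other clock, so their couplings need only vary \textit{linearly} with depth. If high degree and strong couplings are allowed, this idea alone gives $4L+1$ sweeps with about nine spins per gate of a layered circuit (Theorem~\ref{thm:dense}).

The second ingredient is coding (Section~\ref{sec:arch}). In a sparse machine one wrong spin costs little energy, too little to drive the quick repair of a wide layer. Theorem~\ref{thm:lower} turns this into an exponential lower bound for layered neuron-by-neuron embeddings. We therefore store each layer in a code, where any logical error corrupts a constant fraction of the block. We show that the resulting energy has no traps (Section~\ref{sec:theory}), and that a ternary Gibbs sampler performs gradient descent on it (Section~\ref{sec:spins}).

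\subsection{Relation to Previous Work}

Many constructions place a computation in the ground state or Boltzmann distribution of an Ising model \cite{gu,crosson,cuevas,reinhart}. They concern equilibrium, and do not bound the time to reach it from an arbitrary state. General criteria for rapid mixing assume weak or positive couplings \cite{ekz,feng} and do not apply to our machines.

The closest dynamical results concern zero-temperature networks. Geometrically decreasing weights are the classical way to make a feed-forward circuit symmetric \cite{parberry}. Orponen \cite{orponen} showed that Hopfield networks with polynomial weights compute all of $\mathsf{P/poly}$ from a prescribed initial state. Sch\"affer and Yannakakis \cite{sy} showed that finding a stable state is $\mathsf P$-complete even with small weights. Control variables that release the gates downstream of an error go back to their work and to Krentel \cite{krentel}, and our clocks descend from this idea. The convergence bound available there is the total energy, which is polynomial in the size. We know of no earlier polynomial-size, polynomial-weight construction with an arbitrary-start bound polynomial in $L$ and $\log S$.

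Several of our tools are borrowed. Computing on polynomial codewords is due to Spielman \cite{spielman}, and our chain of polynomials is the sum-check chain of Goldwasser, Kalai and Rothblum \cite{gkr}. Rubinstein \cite{rubinstein} used codes to make approximate equilibria of games robust. The squared residual in our energy comes from predictive coding \cite{wb}. Populations with graded biases appear in \cite{nair}, and the description of bipartite free energies by functions of linear forms in \cite{martens,reinhart}. Our lower bound rests on a discrete-time relative of the speed limit of Shiraishi, Funo and Saito \cite{sfs}.

\section{Architecture}
\label{sec:arch}

Throughout, $f$ is computed by a Boolean circuit with fan-in two, arbitrary fan-out, size $S\ge4$ (inputs included) and depth $L\ge1$. This covers neural inference. A network with $n$ parameters and neurons and $\ell$ layers, evaluated with $O(\log n)$-bit fixed-point numbers and any tabulated activation, is such a circuit with $S=n^{O(1)}$ and $L=O(\ell\log n)$.

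\subsection{Gibbs Sampling}

An Ising machine has spins $s_i\in\{\pm1\}$ and Hamiltonian $H(s)=-\sum_{i<j}J_{ij}s_is_j-\sum_ih_is_i$. All our machines are bipartite, with red and black spins. A bit $a$ is represented by the spin $(-1)^a$. Some spins are pinned to copies of the bits of the input $x$, and some free spins are designated as outputs. We write $\pi_x\propto e^{-\beta H}$ for the Boltzmann distribution of the free spins. As in \cite{scaling}, a \textit{sweep} resamples all free red spins and then all free black spins from their conditional distributions. A spin with local field $\phi\neq0$ disagrees with $\sign\phi$ with probability at most $e^{-2\beta|\phi|}$.

\begin{definition}
A machine \textit{computes $f$ in $G$ sweeps with error $\varepsilon$} if, for every input $x$ and every initial state, after $G$ sweeps
\begin{enumerate}[nosep,label=(\roman*)]
\item the law of the state is within total variation distance $\varepsilon$ of $\pi_x$, and
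\item the output spins display $f(x)$ with probability at least $1-\varepsilon$.
\end{enumerate}
\end{definition}

Since the initial state is arbitrary, (ii) also holds at all later times and under $\pi_x$. So for $\varepsilon<1/2$ the Boltzmann averages have the correct signs. By Markov's inequality, the signs of the time averages over any later window, the \textit{Gibbs consensus} of \cite{scaling}, are all correct with probability at least $1-2\varepsilon$.

\begin{lemma}\label{lem:coalesce}
Suppose that for each $x$ there is a black configuration $s^*$ displaying $f(x)$ such that, from every initial state, the black spins equal $s^*$ after $T$ sweeps with probability at least $1-\varepsilon/2$. Then the machine computes $f$ in $T+1$ sweeps with error $\varepsilon$.
\end{lemma}
\begin{proof}
A sweep depends only on the previous black spins. Hence for every initial law, including $\pi_x$, the law at time $T+1$ is within $\varepsilon/2$ of the law of one sweep from $s^*$. This gives (i). For (ii), apply the hypothesis from time $1$.
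\end{proof}

\subsection{The Coded Block in Feed-Forward Mode}

We first rewrite the circuit as a tree of \textit{blocks}, each holding a codeword of length $N$. Information flows from children to parents. On $\mathbb R^N$ we use normalized quantities:
\[
\langle a,a'\rangle=\frac1N\sum_ia_ia'_i,\qquad \|a\|^2=\langle a,a\rangle,\qquad \|a\|_1=\langle|a|,1\rangle,\qquad \bar a=\langle a,1\rangle .
\]
Products of vectors are coordinatewise. Unnormalized norms are written $|\cdot|_1$, $|\cdot|_2$, $|\cdot|_\infty$.

\begin{lemma}[Coded blocks]\label{lem:code}
There is a rooted tree of $S^{O(1)}$ blocks and height $O(L\log S)$, with at most two children per block, together with numbers $N=S^{O(1)}$ and $2\le Q=(\log S)^{O(1)}$, as follows. Each input $x$ determines words $y_b\in\{\pm1\}^N$. Each leaf word consists of copies of one input bit, and the root word displays $f(x)$ at fixed positions.

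For every $\lambda\in(0,1)$, each non-leaf block $b$ has a smooth $\mathbb R^N$-valued function $F_b$ of its children's variables $u_k\in[-1,1]^N$, independent of $x$. Write $e_k=u_k-y_k$, and $\partial_kF_b$ for the Jacobian in $u_k$. For all $x$ and $u$:
\begin{enumerate}[nosep,label=\textup{(F\arabic*)}]
\item $F_b(y)=y_b$, $\;|F_b(u)|_\infty\le Q-1$, and $\|\partial_kF_b(u)\|_{\rm op}\le Q$.
\item $\|\partial_kF_b(u)\,e_k\|\le Q(\|e_k\|+\lambda)\|e_k\|$.
\item Each coordinate of $F_b$ is a sum of $(Q/\lambda)^{O(1)}$ terms $a\cos(\cdot)$ with $|a|\le1$. Each argument is an affine function of at most $Q$ variables, with coefficients of size at most $Q$. Each variable occurs in $(Q/\lambda)^{O(1)}$ terms.
\end{enumerate}
\end{lemma}

The construction is in Appendix~\ref{app:code}. Property (F2) says that a block is almost insensitive to a child that is nearly correct. It matters that $Q$ does not depend on $\lambda$.

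\section{The Moving Temperature Gradient}
\label{sec:energy}

Each non-leaf block has activations $u_b\in[-1,1]^N$ and a clock $c_b\in[0,1]^N$. At a leaf we pin $u_b=y_b$ and set $c_b=1$. We write $w$ for the list of free variables, and $w^*$ for the correct state, in which $u_b=y_b$ and $c_b=1$ for all $b$.

The clock is a vector because no single variable may touch a whole block. To average it sparsely, fix a symmetric doubly stochastic matrix $P$ with $(2/\lambda)^{O(1)}$ nonzero entries per row and
\begin{equation}\label{eq:P}
\|Pa-\bar a\|\le\lambda\|a\|\qquad\text{for all }a\in\mathbb R^N.
\end{equation}
A power of the lazy random walk on a constant-degree expander will do \cite{hlw}. Let $R_b=u_b-F_b(u)$ be the residual, so that $|R_b|_\infty\le Q$. Let $B_b$ be twice the number of blocks on the path from $b$ to the root, endpoints included. The energy is the sum $\Phi=\sum_b\Phi_b$ over non-leaf blocks of
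\begin{equation}\label{eq:energy}
\Phi_b=D\,\big\|(Pc_b)R_b\big\|^2\;-\;\bar c_b\;+\;B_b\sum_k\big\langle c_b,P(1-c_k)\big\rangle\;-\;\mu\|u_b\|^2 .
\end{equation}
Here and below, $k$ ranges over the children of $b$.

In the first term, $(Pc_b)^2$ plays the role of the coupling scale $\delta$. The second term turns the clock on, which succeeds fully only when the residual is small. The third term turns the clock off when a child's clock is low. It beats the resistance of the parent's clock because $B_b$ drops by $2$ at each step toward the root. The last term pushes the activations to $\pm1$.

We put $B=\max_bB_b$ and choose, in this order,
\begin{equation}\label{eq:params}
D=2^{10}Q^2B^5,\quad \rho=\frac1{64DQ},\quad c_0=\frac1{8DQ^2},\quad \zeta=\rho^2c_0^2,\quad \mu=\frac\zeta{10},\quad \lambda=\frac{\zeta}{100DQ^2}.
\end{equation}
These numbers and their inverses are bounded by polynomials in $L$ and $\log S$.

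\section{Results}
\label{sec:results}

\begin{theorem}[Sparse ternary machine]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $f$ have a circuit of size $S$ and depth $L$, let $\beta>0$ and $0<\varepsilon<1/2$, and put
\[
\Lambda=L+\log(S/\varepsilon)+1/\beta .
\]
Then some bipartite Ising machine at inverse temperature $\beta$ computes $f$ in at most $\Lambda^C$ sweeps with error $\varepsilon$. It has at most $(S\Lambda)^C$ spins, including the pinned copies of the input bits. Its couplings lie in $\{-1,0,1\}$, every spin has degree at most $\Lambda^C$, and its biases are integers of size at most $\Lambda^C$.
\end{theorem}

Recall that nonuniform $\mathsf{NC}$ consists of the functions with circuits of polynomial size and polylogarithmic depth.

\begin{corollary}\label{cor:nc}
Fix $\beta>0$. For a family of Boolean functions $f_n$ on $n$ bits, the following are equivalent.
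\begin{enumerate}[nosep,label=\textup{(\alph*)}]
\item The family lies in nonuniform $\mathsf{NC}$.
\item Bipartite machines with $n^{O(1)}$ spins and integer couplings and biases of size $n^{O(1)}$ compute $f_n$ in $(\log n)^{O(1)}$ sweeps with error $1/4$.
\item The same holds with ternary couplings and degree $(\log n)^{O(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives (a)$\Rightarrow$(c), and (c)$\Rightarrow$(b) is trivial. Assume (b). A local field is an integer of polynomial size, computable in depth $O(\log n)$. Its update probability can be read from a table to $O(\log n)$ bits and compared with random bits. This gives a randomized circuit of polynomial size, polylogarithmic depth and error at most $1/3$. The majority of $O(n)$ independent runs has error below $2^{-n}$, so some fixed choice of the random bits works for all inputs.
\end{proof}

Without sparsity the overhead is small and explicit. A circuit is \textit{layered} if each gate reads only the previous layer, the inputs being layer $0$.

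\begin{theorem}[Linear-size machine]\label{thm:dense}
Let $f$ have a layered circuit of size $S$, depth $L$ and width $W$. There is a bipartite machine with at most $9S+2L$ free spins and one pinned spin per input bit that computes $f$ in $4L+1$ sweeps with error $\varepsilon$, at every $\beta\ge\log(88LS/\varepsilon)$. Its couplings and biases are multiples of $1/4$, of size $O(LW)$ and $O(LW^2)$ respectively.
\end{theorem}

The proof, in Appendix~\ref{app:dense}, is independent of the rest of the paper.

Our last theorem explains why the sparse machine abandons the layout of the network. The \textit{masked-OR network} of width $W$ and depth $L$ has as inputs a bit $v_0$, which forms layer $0$, and mask bits $a_{\ell,i}$. Its neurons are the threshold gates
\[
v_{\ell,i}=a_{\ell,i}\wedge\textstyle\bigvee_jv_{\ell-1,j},\qquad 1\le\ell\le L,\quad 1\le i\le W .
\]

\begin{definition}
A \textit{neuron-by-neuron embedding} of this network assigns disjoint populations of free spins to the neurons, each with two distinct patterns that stand for $0$ and $1$. The copies of $v_0$ form the population of layer $0$. Any number of other free spins, called auxiliary, is allowed. We require:
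\begin{enumerate}[nosep,label=(\roman*)]
\item Under each $\pi_x$, with probability at least $7/8$, all populations show the correct patterns.
\item Population spins that are coupled, directly or through a path of auxiliary spins, lie in the same or in consecutive layers.
\end{enumerate}
\end{definition}

\begin{theorem}[Uncoded machines]\label{thm:lower}
Consider a bipartite neuron-by-neuron embedding of the masked-OR network with $\sum_j|J_{ij}|\le\kappa$ for every free spin $i$. If it mixes to within total variation $1/8$ in $G$ sweeps, for every input and initial state, then it has at least
\[
\left(\frac{W}{4\beta\kappa G}\right)^{L-1}
\]
spins.
\end{theorem}

For example, take $\beta=1$ and $L=\lceil\log W\rceil$. Polylogarithmic $\kappa$ and $G$ then force $W^{\Omega(\log W)}$ spins, however the couplings are chosen or trained. Theorem~\ref{thm:main} displays all the activations of the same network with polylogarithmic $\kappa$ and $G$ and polynomially many spins.

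\section{Convergence Theory}
\label{sec:theory}

We now show that every state other than $w^*$ has a steep direction of descent. Fix the input. Call a block \textit{close} if $\|e_b\|\le\rho$ and $1-\bar c_b\le\rho$. Leaves are always close. There are two kinds of error to remove. Large errors are removed by the clocks (Section~\ref{sec:large}), and small errors by the code (Section~\ref{sec:small}).

Put $\omega=2Q\rho=1/(32D)$. If the children of $b$ are close, then (F2) gives the first bound below, and integrating (F2) along the segment from $y$ to $u$ gives the second:
\begin{equation}\label{eq:flat}
\Big\|\sum_k\partial_kF_b\,e_k\Big\|\le\omega\sum_k\|e_k\|,\qquad \|F_b-y_b\|\le\omega\sum_k\|e_k\|\le\frac\rho8 .
\end{equation}

\subsection{Large Errors}
\label{sec:large}

Gradients of $\Phi$ are taken with respect to $\langle\cdot,\cdot\rangle$. Call a non-leaf block $b$ \textit{stalled} if
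\[
\langle\nabla_{u_b}\Phi,u_b-\hat u\rangle+\langle\nabla_{c_b}\Phi,c_b-\hat c\rangle\le\mu
\qquad\text{for all }\hat u\in[-1,1]^N,\ \hat c\in[0,1]^N .
\]

\begin{lemma}\label{lem:large}
Suppose the children of $b$ are close, and that $b$ and its parent $p$, if there is one, are stalled. Then $b$ is close.
\end{lemma}
\begin{proof}
We omit the terms containing $p$ when $b$ is the root. For any non-leaf block,
\begin{align*}
\nabla_{c_b}\Phi&=2D\,P\big[(Pc_b)R_b^2\big]-1+B_b\sum_kP(1-c_k)-B_pPc_p,\\
\nabla_{u_b}\Phi&=2D(Pc_b)^2R_b-2D(\partial_bF_p)^\top\big[(Pc_p)^2R_p\big]-2\mu u_b .
\end{align*}
Replace every application of $P$ by the mean, and drop $2\mu u_b$. By \eqref{eq:P} and (F1), the two gradients change in norm by at most $(4DQ^2+3B)\lambda$ and $8DQ^2\lambda+2\mu$. Both are below $0.3\zeta$. The first gradient becomes the constant
\[
\Gamma_b=2D\bar c_b\|R_b\|^2-1+B_b\sum_k(1-\bar c_k)-B_p\bar c_p .
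\]
Now test a stalled block against $\hat c=0$, $\hat c=1$ and $\hat u=y_b$, one at a time. These directions have norm at most $2$, so
\begin{gather}
\bar c_b\Gamma_b\le\zeta,\qquad -(1-\bar c_b)\Gamma_b\le\zeta,\label{eq:ctest}\\
2D\bar c_b^{\,2}\langle R_b,e_b\rangle-2D\bar c_p^{\,2}\langle R_p,\partial_bF_p\,e_b\rangle\le\zeta.\label{eq:utest}
\end{gather}

\textit{The clock of $b$ is not fully off.} The children are close and $2B\rho\le1/4$, so
\begin{equation}\label{eq:Gamma}
\Gamma_b\le2D\bar c_b\|R_b\|^2-\tfrac34 .
\end{equation}
If $\bar c_b<c_0$, then $\Gamma_b\le-1/2$, contradicting \eqref{eq:ctest}. Hence $\bar c_b\ge c_0$.

\textit{The backward force is small.} We claim that
\begin{equation}\label{eq:back}
\bar c_p^{\,2}\|R_p\|\le\frac{\bar c_b^{\,2}}{8Q}.
\end{equation}
The parent of $p$ contributes at least $-(B_p-2)$ to $\Gamma_p$, which remains true when $p$ is the root. A sibling of $b$ contributes a nonnegative amount. Therefore $\Gamma_p\ge2D\bar c_p\|R_p\|^2+1-B\bar c_b$, and \eqref{eq:ctest} for $p$ gives
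\[
2D\bar c_p^{\,2}\|R_p\|^2+\bar c_p(1-B\bar c_b)\le\zeta .
\]
If $\bar c_b\le1/(2B)$, then $\bar c_p\le2\zeta$, and the left side of \eqref{eq:back} is at most $4\zeta^2Q\le c_0^2/(8Q)$. Otherwise it is at most
\[
\bar c_p\|R_p\|\le\sqrt{B/D}=\frac1{32QB^2}\le\frac{\bar c_b^{\,2}}{8Q}.
\]

\textit{The activations are nearly correct.} Suppose $t=\|e_b\|>\rho$. By \eqref{eq:flat}, $\langle R_b,e_b\rangle\ge7t^2/8$. By (F2) and $\lambda\le\rho$, we have $\|\partial_bF_p\,e_b\|\le2Qt^2$. With \eqref{eq:back}, the left side of \eqref{eq:utest} is at least $2D\bar c_b^{\,2}t^2(7/8-1/4)\ge Dc_0^2\rho^2>\zeta$. This is a contradiction, so $\|e_b\|\le\rho$.

\textit{The clock is on.} Now $\|R_b\|\le2\rho$, so \eqref{eq:Gamma} gives $\Gamma_b\le-1/2$. Then \eqref{eq:ctest} gives $1-\bar c_b\le2\zeta\le\rho$.
\end{proof}

\subsection{Small Errors}
\label{sec:small}

Write $z_b=1-c_b$, and let $\Phi_b'$ be the derivative of $\Phi_b$ at $w$ in the direction $w-w^*$.

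\begin{lemma}\label{lem:small}
Always $|\Phi_b'|\le16DQ^2$. If $b$ and its children are close, then
\[
\Phi_b'\ge\frac D4\Big(\|e_b\|^2-\sum_k\|e_k\|^2\Big)+2\mu\big(\|e_b\|_1+\bar z_b\big).
\]
\end{lemma}
\begin{proof}
Put $m=Pc_b$, $R=R_b$, $g=F_b-y_b$ and $g'=\sum_k\partial_kF_b\,e_k$. Coordinatewise $-u_be_b=|e_b|-e_b^2$, so differentiating \eqref{eq:energy} gives
\begin{align*}
\Phi_b'&=X+\bar z_b+B_b\sum_k\big(\bar z_k-2\langle z_b,Pz_k\rangle\big)+2\mu\big(\|e_b\|_1-\|e_b\|^2\big),\\
X&=2D\langle m^2R,e_b-g'\rangle-2D\langle m(1-m),R^2\rangle .
\end{align*}
The first claim follows from $|R|_\infty\le Q$, $\|e_b\|\le2$ and $\|g'\|\le4Q$.

For the second, let $\tau=\omega\sum_k\|e_k\|$, which bounds $\|g\|$ and $\|g'\|$. We have $e_b=R+g$ and $2m^2-m\ge3m-2=1-3Pz_b$. Hence
\[
X\ge2D\|R\|^2-6D\langle Pz_b,R^2\rangle-4D\tau\|R\| .
\]
By \eqref{eq:P} and $\|z_b\|^2\le\bar z_b\le\rho$,
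\[
\langle Pz_b,R^2\rangle\le\rho\|R\|^2+\lambda Q\|z_b\|\|R\|\le\frac{\|R\|^2}{12}+\frac{\bar z_b}{24D}.
\]
Also $4\tau\|R\|\le\frac12\|R\|^2+8\tau^2$ and $\|R\|^2\ge\frac12\|e_b\|^2-\tau^2$. Since $9\tau^2\le\frac14\sum_k\|e_k\|^2$, we obtain
\[
X\ge\frac D2\|e_b\|^2-\frac D4\sum_k\|e_k\|^2-\frac{\bar z_b}4 .
\]
In the same way, $2\langle z_b,Pz_k\rangle\le2\rho\bar z_k+\lambda(\bar z_b+\bar z_k)$. So each child's clock term is at least $-B\lambda\bar z_b\ge-\bar z_b/8$. Adding the terms and using $\mu\le1/4$ finishes the proof.
\end{proof}

\subsection{The Overall Landscape}

\begin{definition}
A smooth function $\Psi$ on $[-1,1]^n$ is a \textit{$\gamma$-funnel} to a vertex $w^*$ if $-w_i^*\,\partial_i\Psi(w^*)\ge\gamma$ for all $i$, and every $w$ in the cube has some $\hat w$ in the cube with
\begin{equation}\label{eq:funnel}
\nabla\Psi(w)\cdot(w-\hat w)\ge\gamma\max\big(|w-\hat w|_1,\,|w-w^*|_1\big).
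\end{equation}
\end{definition}

If each partial derivative of a $\gamma$-funnel is changed by at most $\gamma/2$, the result is a $\gamma/2$-funnel.

\begin{proposition}\label{prop:funnel}
Rescale the clock variables from $[0,1]$ to $[-1,1]$. For every input, $N\Phi$ is a $\gamma_0$-funnel to $w^*$, where $\gamma_0=\mu^2/(68BDQ^2)$.
\end{proposition}
\begin{proof}
Multiplying by $N$ converts normalized quantities to ordinary ones, and the rescaling loses at most a factor of $2$. So it suffices to obtain the constant $2\gamma_0$ in the normalized setting. At $w^*$ we have $\nabla_{u_b}\Phi=-2\mu y_b$ and $\nabla_{c_b}\Phi\le-1$, which gives the condition at the vertex.

Let $\Delta=\sum_b(\|e_b\|_1+\bar z_b)$ be the distance from $w$ to $w^*$. Each block contributes at most $3$. Call a block \textit{settled} if it and all its descendants are close, and let $U$ be the number of unsettled blocks. Sum Lemma~\ref{lem:small} over all non-leaf blocks. Children of settled blocks are settled and have only one parent, so the quadratic terms have a nonnegative total. Thus
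\[
\sum_b\Phi_b'\ge2\mu\Delta-17DQ^2U .
\]
If $\mu\Delta\ge17DQ^2U$, take $\hat w=w^*$.

Otherwise, consider the unsettled blocks whose children are all settled. Every unsettled block lies on the path from one of them to the root, so there are at least $2U/B$ of them. None is close. By Lemma~\ref{lem:large}, for each of them either the block or its parent is not stalled. The number $U'$ of blocks that are not stalled is therefore at least $2U/(3B)\ge U/(2B)$.

Define $\hat w$ by moving each such block to a point that witnesses this, and leaving the others fixed. The directional derivative is at least $\mu U'$, the distance moved is at most $3U'$, and $\Delta\le34BDQ^2U'/\mu$. This proves \eqref{eq:funnel}.
\end{proof}

\subsection{Convergence Rate}

Gradient descent on a funnel converges geometrically, even with errors at every step. Let $\clip$ denote the projection onto the cube.

\begin{lemma}\label{lem:descent}
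Let $\Psi$ be a $\gamma$-funnel on $[-1,1]^n$ with $\gamma\le1$. Let $K\ge1$ bound $|\nabla\Psi|_\infty$ and the absolute row sums of the Hessian. Put $\eta=\gamma^2/(48K)$ and $T_0=16K^2/\gamma^2$. If $w^0$ is in the cube and
\begin{equation}\label{eq:step}
w^{t+1}=\clip\Big(w^t-\frac{\nabla\Psi(w^t)+\xi^t}K\Big),\qquad|\xi^t|_\infty\le\eta,
\end{equation}
then $|w^t-w^*|_1\le2nT_0e^{-t/T_0}$.
\end{lemma}
\begin{proof}
Consider one step $w\mapsto w^+$ with error $\xi$. The point $w^+$ minimizes
\[
q(w')=(\nabla\Psi(w)+\xi)\cdot(w'-w)+\tfrac K2|w'-w|_2^2
\]
over the cube, and Taylor's theorem gives $\Psi(w^+)-\Psi(w)\le q(w^+)+\eta|w^+-w|_1$. Let $Z$ be the left side of \eqref{eq:funnel}, and take $w'=w+\tau(\hat w-w)$ with $\tau=\gamma/(4K)$. Then
\[
q(w^+)\le-\tau Z+(\tau\eta+K\tau^2)|w-\hat w|_1\le-\frac{\tau Z}2\le-\frac{\gamma^2}{8K}|w-w^*|_1 .
\]
With $\xi$ held fixed, the step map is $2$-Lipschitz in $|\cdot|_1$. It fixes $w^*$ because $\eta\le\gamma$. So $|w^+-w|_1\le3|w-w^*|_1$, and
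\[
\Psi(w^+)\le\Psi(w)-\frac K{T_0}|w-w^*|_1 .
\]
In particular $w^*$ is the minimizer, and
\[
\frac K{T_0}|w-w^*|_1\le\Psi(w)-\Psi(w^*)\le K|w-w^*|_1 .
\]
The excess energy thus starts at no more than $2nK$ and shrinks by a factor $1-1/T_0$ at each step.
\end{proof}

\section{The Energy as a Ternary Ising Machine}
\label{sec:spins}

This section completes the proof of Theorem~\ref{thm:main} by making each Gibbs sweep perform one step of \eqref{eq:step}. Call a quantity \textit{moderate} if it is at most $\Lambda^{O(1)}$. From now on $w$ also lists the pinned leaf variables. These are never updated, and nothing else in the construction depends on the input.

\subsection{Reduction to Linear Forms}

Expand $N\Phi$ using (F3) and the product formulas for cosines. Each term is a moderate coefficient, times a monomial of degree at most four, times the cosine of an affine function with moderate coefficients. Each term has moderately many variables, and each variable lies in moderately many terms.

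In every monomial, replace each factor $w_i$ by $\nu^{-1}\sin(\nu w_i)$. This changes the factor and its derivative by at most $\nu^2$. For a moderate $1/\nu$, every partial derivative of the sum changes by at most $\gamma_0/2$. By Proposition~\ref{prop:funnel}, the new function $\Psi$ is a $\gamma$-funnel in the free variables, with $\gamma=\gamma_0/2$. The product formulas now give
\[
\Psi(w)=\sum_\alpha g_\alpha(v_\alpha\cdot w).
\]
Here the vectors $v_\alpha$ have entries in $[-1,1]$ and moderate supports, each variable lies in moderately many supports, and $|g_\alpha'|,|g_\alpha''|\le C_0$ for a moderate $C_0$.

\subsection{Red and Black Units}

The mean of an Ising spin increases with its field, so we must express the gradient step through nondecreasing responses. Let $A=C_0\sum_\alpha v_\alpha v_\alpha^\top$. Choose a moderate $K$ that satisfies the hypothesis of Lemma~\ref{lem:descent} and bounds the absolute row sums of $A$. Let $\mathbf e_i$ be the coordinate vectors. We introduce \textit{red units} $r$, each with a direction $v_r$ and a nondecreasing response $\sigma_r$:
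\begin{itemize}[nosep]
\item for each $\alpha$, direction $v_\alpha$ and response $\theta\,(C_0t-g_\alpha'(t))$;
\item for each $i<j$ with $A_{ij}\ne0$, direction $\mathbf e_i-\sign(A_{ij})\mathbf e_j$ and response $\theta|A_{ij}|t$;
\item for each $i$, direction $\mathbf e_i$ and response $\theta\,(K-\sum_j|A_{ij}|)\,t$.
\end{itemize}
The scale $\theta\in(0,1]$ has moderate inverse and makes $|\sigma_r(v_r\cdot w)|\le1$ on the cube. In the sum below, the first family contributes $\theta(Aw-\nabla\Psi)$ and the other two contribute $\theta(Kw-Aw)$. Therefore
\begin{equation}\label{eq:field}
\sum_rv_r\,\sigma_r(v_r\cdot w)=\theta K\,a(w),\qquad a(w):=w-\frac{\nabla\Psi(w)}K .
\end{equation}
Each variable $w_i$ is a \textit{black unit}, with response $\clip(t/(\theta K))$. We modify the red responses outside the attainable range of $v_r\cdot w$. We may then assume that every response is nondecreasing, takes values in $[-1,1]$, has a moderate Lipschitz constant, and reaches $\pm1$ at moderate arguments.

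\subsection{Populations and Quantization}

Replace each unit by $M$ spins of its color, and let $w_i$ be the mean of black population $i$. The leaf populations are pinned. Below, $\lesssim$ hides moderate factors that do not depend on $M$.

In a unit with response $\sigma$, spin $j$ has bias $-\lfloor M\tau_j\rfloor$, where $\tau_j$ is the least solution of $\sigma(\tau_j)=-1+(2j-1)/M$. The thresholds $\tau_j$ are moderate in size and increase with gaps $\gtrsim1/M$. Call a pattern \textit{sorted} if it is nonincreasing in $j$. For any $t$, the pattern that equals $+1$ exactly when $\tau_j\le t$ is sorted, and its mean is within $1/M$ of $\sigma(t)$.

Whenever $v_{ri}\ne0$, join populations $r$ and $i$ by a matrix $J\in\{-1,0,1\}^{M\times M}$ such that $E=J-v_{ri}\mathbf 1\mathbf 1^\top$ satisfies
\begin{equation}\label{eq:round}
|Es|_1\le M^{7/4}\ \text{ for all }s\in\{\pm1\}^M,\qquad |E^\top s|_\infty\le M^{3/4}\ \text{ for all sorted }s .
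\end{equation}
To find one, set each entry independently to $\sign v_{ri}$ with probability $|v_{ri}|$, and to $0$ otherwise. The entries of $E$ then have size at most $1$. By Hoeffding's inequality, the two conditions fail with probabilities at most $4^Me^{-2M^{3/2}}$ and $2M(M+1)e^{-2\sqrt M}$. Their sum is below $1$ for large $M$.

Call a sweep \textit{typical} if every updated spin whose field exceeds $\sqrt M$ in size takes the sign of its field.

\begin{lemma}\label{lem:sweep}
From any state, a typical sweep sends the free means to $\clip(a')$ for some $a'$ with $|a'-a(w)|_\infty\lesssim M^{-1/8}$.
\end{lemma}
\begin{proof}
Spin $j$ of red unit $r$ has field $M(v_r\cdot w-\tau_j)$ plus an error. By \eqref{eq:round}, the sizes of these errors sum over $j$ to $\lesssim M^{7/4}$. Apart from $\lesssim M^{7/8}$ indices, the error is at most $M^{7/8}$ and the main term is at least $3M^{7/8}$ in size. So the new red pattern differs from the sorted pattern for $t=v_r\cdot w$ in $\lesssim M^{7/8}$ places. Its mean differs from $\sigma_r(v_r\cdot w)$ by $\lesssim M^{-1/8}$.

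Now apply the second part of \eqref{eq:round} and then \eqref{eq:field}. \textit{Every} spin $j$ of black unit $i$ has field $M(\theta Ka_i-\tau_j)$ up to an error $\lesssim M^{7/8}$. The black thresholds are evenly spaced inside $(-\theta K,\theta K)$. Hence there is $\eta'\lesssim M^{-1/8}$ such that the new mean $w_i^+$ is within $\eta'$ of $\clip(a_i)$, and equals $\sign a_i$ exactly when $|a_i|>1+\eta'$. Take $a_i'=a_i$ in that case, and $a_i'=w_i^+$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $M=\lceil\Lambda^{C_1}\rceil$ for a large constant $C_1$. By Lemma~\ref{lem:sweep}, each typical sweep is a step of the form \eqref{eq:step}. Let $n=S^{O(1)}$ be the number of free variables, and put $T=\lceil T_0\log(2nT_0M)\rceil$, which is moderate. After $T$ typical sweeps, Lemma~\ref{lem:descent} gives $|w^T-w^*|_1\le1/M$. A single wrong black spin would contribute $2/M$ to this distance, so all black spins are correct.

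The first $T$ sweeps fail to be typical with probability at most $(S\Lambda)^{O(1)}MT\,e^{-2\beta\sqrt M}$. Since $\beta\ge1/\Lambda$ and $\log(S/\varepsilon)\le\Lambda$, this is at most $\varepsilon/2$ when $C_1$ is large. As outputs, take one spin from each population that displays a bit of $f(x)$ in the root word. Lemma~\ref{lem:coalesce} now applies. Each population is joined to moderately many others, so all degrees and biases are moderate.
\end{proof}

\section{What Must the Hardware Pay?}
\label{sec:hardware}

The sparse machine encodes its layers and replicates its inputs. Both choices respond to one constraint: moving many spins quickly requires a large release of free energy.

\subsection{A Speed Limit for Gibbs Sweeps}

\begin{lemma}\label{lem:speed}
Start red-black sampling for $\pi$ from a law $\nu$, and let $m^t$ be the vector of spin means after $t$ sweeps. Then $|m^G-m^0|_2^2\le2G\,\KL(\nu\|\pi)$.
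\end{lemma}
\begin{proof}
By the chain rule, resampling one color lowers the divergence from $\pi$ by the expected divergence between the two conditional laws of that color. The conditional law under $\pi$ is a product measure, so this is at least the sum of the single-spin divergences. By the inequalities of Pinsker and Jensen, the drop is at least half the sum of the squared changes of the means. Hence $\sum_t|m^{t+1}-m^t|_2^2\le2\KL(\nu\|\pi)$. Apply the Cauchy--Schwarz inequality.
\end{proof}

Suppose that an input bit is attached by couplings of total size $\kappa$, and that flipping it changes $W$ outputs. The two Boltzmann distributions have divergence at most $4\beta\kappa$. Starting from one and sampling the other shows that any machine with error $1/4$ has $8\beta\kappa G\ge W$. So Theorem~\ref{thm:main} would be false, for functions with many outputs, if each input bit were pinned only once.

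\subsection{Neuron-by-Neuron Embeddings}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n_{\ell,i}\ge1$ be the Hamming distance between the two patterns of neuron $(\ell,i)$, and let $n_\ell=\min_in_{\ell,i}$. Fix $1\le\ell<L$ and a minimizing $i$. Set all masks to $1$, except that in layer $\ell$ only $a_{\ell,i}$ is $1$. Let $x,x'$ be the two inputs with these masks, and let $s,s'$ be the correct population states. They differ in $n_\ell$ spins of layer $\ell$, and in at least $Wn_{\ell+1}$ spins of layer $\ell+1$.

Sum out the auxiliary spins. The logarithm of the marginal law of the populations is a constant plus terms that each involve at most two consecutive layers. The total of the terms that involve both $\ell$ and $\ell+1$ changes by at most $2\beta\kappa$ when a spin of layer $\ell$ flips. Form the hybrids $\tilde s=(s_{\le\ell},s'_{>\ell})$ and $\tilde s'=(s'_{\le\ell},s_{>\ell})$. All other terms cancel in the following ratio, so
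\[
\frac{\pi_x(s)\,\pi_{x'}(s')}{\pi_x(\tilde s)\,\pi_{x'}(\tilde s')}\le e^{4\beta\kappa n_\ell}.
\]
The numerator is at least $49/64$, and $\pi_{x'}(\tilde s')\le1/8$. Hence $\pi_x(\tilde s)\ge e^{-4\beta\kappa n_\ell}$.

Start the sampler for $x$ from $\pi_x$ conditioned on $\tilde s$. This law has divergence at most $4\beta\kappa n_\ell$ from $\pi_x$. After $G$ sweeps the populations equal $s$ with probability at least $3/4$, so at least $Wn_{\ell+1}$ means have moved by at least $3/2$. Lemma~\ref{lem:speed} gives $\frac94Wn_{\ell+1}\le8\beta\kappa G\,n_\ell$. Thus $n_\ell\ge n_{\ell+1}W/(4\beta\kappa G)$, and iterating from $n_L\ge1$ proves the theorem.
\end{proof}

\subsection{Distance from Current Devices}

Theorem~\ref{thm:main} is an asymptotic statement. Its exponent $C$ is large, and we have not optimized it. The degree grows with $L$, so the machine is sparse only for circuits that are far wider than they are deep. Its wiring uses expanders and has no short-range layout on a chip. Each coupling may be weak compared with the temperature, but most local fields are strong, so this is not the weak-coupling regime analyzed in \cite{scaling}. Theorem~\ref{thm:dense} has small constants, but it asks for a high-degree clock spin in each layer and a polynomial range of couplings.

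\section{Conclusion}

Symmetric couplings do not prevent fast deep inference. With replicated inputs, a single static Ising model of polynomial size and ternary couplings reaches the answer from any state. Its degree and sweep count are polynomial in the depth and the logarithm of the size. The fixed temperature gradient is replaced by one that the spins move for themselves, and coding gives each logical error enough energy to drive its own repair.

Two questions remain. The first is whether one machine can combine polylogarithmic or constant degree with a sweep count nearly linear in $L$. The second is whether clock variables can be added to the training procedure of \cite{scaling}, so that a learned network crosses several block boundaries without readout and without the overhead of a general compiler.

\appendix

\section{Construction of the Coded Blocks}
\label{app:code}

This appendix proves Lemma~\ref{lem:code}. We write the computation as a tree of low-degree polynomials, encode these in binary, and average smooth versions of many local decoding rules.

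\subsection{Polynomials}

Let $\F$ be the smallest field of characteristic two with at least $5\lceil\log_2S\rceil^2$ elements, and let $I\subset\F$ have $\lceil\log_2S\rceil$ elements. Let $m$ be least with $|I|^m\ge S$, so that $m\le|I|$. Index the inputs and gates by points of $I^m$. For a function on a power of $I$, a hat denotes its unique polynomial extension of degree below $|I|$ in each variable.

Let $v_0:I^m\to\{0,1\}$ hold the input bits at their positions and $0$ elsewhere. Obtain $v_{\ell+1}$ from $v_\ell$ by applying all gates at once, with inputs copying themselves. Then $v_L$ holds all the correct gate values. Writing each gate as a polynomial over $\F_2$ gives
\[
v_{\ell+1}(g)=\sum_{a,a'\in I^m}\ \sum_{i,j\in\{0,1\}}\phi_{ij}(g,a,a')\,v_\ell(a)^i\,v_\ell(a')^j,
\]
where the functions $\phi_{ij}$ depend only on the circuit. Following \cite{gkr}, define
\[
\Pi_{\ell,2m}(g,a,a')=\sum_{i,j}\hat\phi_{ij}(g,a,a')\,\hat v_\ell(a)^i\,\hat v_\ell(a')^j .
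\]
Obtain $\Pi_{\ell,r-1}$ from $\Pi_{\ell,r}$ by summing its last remaining variable over $I$. By uniqueness of the extension, $\Pi_{\ell,0}=\hat v_{\ell+1}$.

The tree has one leaf for each input bit $x_j$. Its parent carries the polynomial $x_j\hat\delta_j$, where $\delta_j$ is the indicator of that input's position. A balanced binary tree adds these polynomials to form $\hat v_0$. A path through $\Pi_{\ell,2m},\dots,\Pi_{\ell,0}$, for $\ell=0,\dots,L-1$, then ends at the root $\hat v_L$. The height is $O(L\log S)$. We regard all the polynomials as functions on $\F^{3m}$. Their total degrees are at most $5m(|I|-1)\le|\F|-2$.

\subsection{Words and Local Decoding}

A block carrying $\Pi$ has the word
\[
y(z,\alpha)=(-1)^{\Tr(\alpha\Pi(z))},\qquad(z,\alpha)\in\F^{3m}\times\F,
\]
where $\Tr:\F\to\F_2$ is the trace. Since $|\F|\le|I|^6$ and $|I|^m\le S|I|$, its length is $N=S^{O(1)}$. Any $\alpha$ of trace $1$ reads the gate values from the root word.

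Each entry of a non-leaf word is determined by the children's words, through a rule independent of $x$:
\begin{itemize}[nosep]
\item Above a leaf, it is either $1$ or an entry of the leaf.
\item For a sum of polynomial values, it is a product of at most $|I|$ entries.
\item For $\Pi_{\ell,2m}$, it is a $\pm1$-valued function of the pair $(\hat v_\ell(a),\hat v_\ell(a'))$. Its Fourier expansion on $\F^2$ is a combination of $|\F|^2$ products of two entries, with coefficients in $[-1,1]$.
\end{itemize}
Next we randomize the entries that are read. We have $\sum_{t\in\F}t^j=0$ for $0\le j\le|\F|-2$, so each of our polynomials sums to zero along any parametrized line. Hence, for all $(z',\alpha')$,
\[
y(z,\alpha)=\prod_{t\in\F\setminus\{0\}}y(z+tz',\alpha')\;y(z+tz',\alpha+\alpha').
\]
If $(z',\alpha')$ is uniformly random, each position on the right is uniform. Substitute this identity for every entry that is read. In a leaf, simply read a uniform position.

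Put $q=|\F|^2$. Every entry now has a random \textit{recipe}: a combination, with coefficients in $[-1,1]$, of at most $q$ products of at most $q$ entries each. Each queried position is uniform in its child. The recipe is exact for every input and every outcome of the randomness.

\subsection{Smoothing and Sparsification}

In each product, replace the factors $y_{j_1}\cdots y_{j_r}$ that come from one child by
\[
\chi(u)=\cos\Big(\frac\pi2\sum_{i=1}^r(1-u_{j_i})\Big),
\]
using a separate cosine for each child. This agrees with the product on $\{\pm1\}^N$. With $\vartheta=\frac\pi2\sum_ie_{j_i}$ we have $\chi(u)=\pm\cos\vartheta$, and so
\begin{equation}\label{eq:chi}
|\nabla\chi(u)\cdot e|=|\vartheta\sin\vartheta|\le\frac{\pi^2}4\,q\sum_ie_{j_i}^2 .
\end{equation}
Let each coordinate of $F_b$ be the average of $d$ independent smoothed recipes. Then $F_b(y)=y_b$ and $|F_b|_\infty\le q$.

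Fix a child $k$. Let $d\,A_{ij}$ be the number of queries that coordinate $i$ makes to position $j$ of that child, so that $\E A_{ij}\le q^2/N$. We use the matrix Bernstein inequality \cite[Theorem 1.6]{tropp}. For independent centered $N\times N$ matrices $X$ with $\|X\|_{\rm op}\le R$, and with $\|\sum\E XX^\top\|_{\rm op}$ and $\|\sum\E X^\top X\|_{\rm op}$ at most $V$, it states that
\[
\mathbb P\Big[\big\|\textstyle\sum X\big\|_{\rm op}\ge\lambda\Big]\le2N\exp\Big(-\frac{\lambda^2/2}{V+R\lambda/3}\Big).
\]
A recipe for coordinate $i$ with query-count vector $a$ contributes $X=\mathbf e_i(a-\E a)^\top/d$ to $A-\E A$. Since $|a|_1\le q^2$ and $aa^\top\preceq q^2\operatorname{diag}(a)$, we may take $R=2q^2/d$ and $V=q^4/d$. So for some $d=O(q^4\lambda^{-2}\log S)$ we can fix the recipes so that $\|A-\E A\|_{\rm op}\le\lambda$ for every block and child. Then $\|A\|_{\rm op}\le q^2+1$, and $\|Aa\|\le q^2\bar a+\lambda\|a\|$ for every nonnegative vector $a$.

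Take $Q=5q^3$. The entries of $\partial_kF_b$ are bounded in size by those of $\frac\pi2A$, which completes (F1). By \eqref{eq:chi} and $|e_k|_\infty\le2$,
\[
\|\partial_kF_b\,e_k\|\le\frac{\pi^2}4q\,\|A(e_k^2)\|\le\frac{\pi^2}4q\big(q^2\|e_k\|^2+2\lambda\|e_k\|\big),
\]
which gives (F2). Finally, a product of two cosines is a sum of two cosines, and position $j$ is queried $\sum_idA_{ij}\le\sum_i(dA_{ij})^2\le d^2\|A\|_{\rm op}^2$ times. This gives (F3). \qed

\section{The Linear-Size Machine}
\label{app:dense}

This appendix proves Theorem~\ref{thm:dense}. We use variables in $\{0,1\}$ and integer coefficients, which become multiples of $1/4$ in terms of spins.

\subsection{The Hamiltonian}

The black variables are the pinned inputs, a value $u_g$ for each gate, and a clock $c_\ell$ for each layer, with $c_0=1$. The red variables are a \textit{relay} $r_\ell$ for each layer, and a \textit{lock} $k_{ga}$ and a \textit{driver} $d_{ga}$ for each gate $g$ and pattern $a\in\{0,1\}^2$.

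Let $m_{ga}$ count the inputs of $g$ whose current values disagree with $a$. Let $o_{ga}$ be $1$ if $u_g$ differs from the output of $g$ on $a$, and $0$ otherwise. Both are affine in the black variables. Let layer $\ell$ have $W_\ell$ gates. In this appendix, $B_\ell=(L+1-\ell)(6W+4)$ and $D=B_1$. The Hamiltonian is the sum over $1\le\ell\le L$ of
\begin{align*}
&\sum_{g\text{ in layer }\ell}\ \sum_a\Big[k_{ga}\big(2D(m_{ga}+o_{ga})-Dc_\ell+1-2c_{\ell-1}\big)+d_{ga}\big(3m_{ga}+o_{ga}+2-4c_{\ell-1}\big)\Big]\\
&\qquad+r_\ell\big((B_\ell+2)(1-c_{\ell-1})-1\big)+c_\ell\big(DW_\ell-1+B_\ell(1-r_\ell)\big).
\end{align*}
It is quadratic and bipartite, and its size and coefficients are as claimed. An update picks a value of strictly higher energy with probability at most $e^{-\beta}$. Except with probability $44LSe^{-\beta}\le\varepsilon/2$, this never happens in the first $4L$ sweeps. We assume so from now on.

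\subsection{The Dynamics}

Reading off the signs of the coefficients, the red update gives:
\begin{itemize}[nosep]
\item $k_{ga}=1$ exactly when $m_{ga}=o_{ga}=0$ and at least one of $c_{\ell-1},c_\ell$ is $1$;
\item $d_{ga}=1$ exactly when $m_{ga}=0$ and $c_{\ell-1}=1$;
\item $r_\ell=c_{\ell-1}$.
\end{itemize}
In particular, each gate has at most one active lock and one active driver. The coefficient of $c_\ell$ is then
\[
D\,\big(W_\ell-\#\{\text{active locks in layer }\ell\}\big)+B_\ell(1-r_\ell)-1-Y,
\]
where the contribution $Y$ of layer $\ell+1$ lies between $0$ and $6W+B_{\ell+1}+2=B_\ell-2$. So the clocks follow an exactly feed-forward rule:
\begin{equation}\label{eq:clock}
c_\ell^{t+1}=1\iff c_{\ell-1}^t=1\text{ and every gate of layer $\ell$ agrees with its inputs at time }t .
\end{equation}

We show by induction that from time $4\ell$ on, layer $\ell$ is correct and $c_\ell=1$. Suppose this holds for $\ell-1$, and put $t=4(\ell-1)$. In every later sweep, each gate $g$ of layer $\ell$ has one active driver, which favors the correct value of $u_g$. Every other active red variable that touches $u_g$ favors its current value. So correct values stay correct.

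If $u_g$ is still wrong at time $t+2$, then it was wrong at times $t$ and $t+1$. By \eqref{eq:clock}, $c_\ell^{t+1}=c_\ell^{t+2}=0$, and $c_{\ell+1}^{t+2}=0$ if $\ell<L$. In the next sweep, no lock or driver of layer $\ell+1$ is active, and no lock of $g$ is active. The driver of $g$ therefore corrects $u_g$. Thus layer $\ell$ is correct from time $t+3$, and $c_\ell=1$ from time $t+4$.

After $4L$ sweeps all black variables are determined and correct. Lemma~\ref{lem:coalesce} completes the proof. \qed

\end{document}
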